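\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,cite}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{problem}{\bf Problem}
\newcommand{\T}{\mathrm{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Learning Through the Coupling: Minimax Rates for Decentralized Data-Driven Equilibrium Computation in Large-Population LQG Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast the $N$ agents of a continuous-time linear quadratic Gaussian (LQG) game can compute its mean field equilibrium when the drift matrices are unknown, each agent observes only its own state, and there is no communication network. The model lies in a known compact set of controllable systems that admit a stabilizing equilibrium and share a known stabilizing gain. The initial states are bounded, and during data collection the agents follow an agreed protocol with bounded average input power. Given a lower bound $g\in[0,1]$ on the norm of the matrix that couples the dynamics, we construct a protocol that leaves every agent with mean square error at most $CT^{-1}(e^{-cg^2T}+N^{-1})$ after one run of length $T$. For nondegenerate noise, we prove a lower bound of the same form for every protocol, already on a line segment of models with coupling norm $g$. Without coupling the optimal error is therefore of order $1/T$. With coupling it falls exponentially and, after a time of order $g^{-2}\log N$, reaches the order $1/(NT)$ available to a center that sees all trajectories.
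\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium, linear quadratic Gaussian game, decentralized learning, implicit communication, minimax rate
\end{IEEEkeywords}

\section{Introduction}
Mean field game (MFG) theory \cite{hcm,ll} provides approximate Nash equilibria for large populations. Much of its appeal in control lies in decentralization: an agent can apply its equilibrium policy while measuring nothing but its own state. In the LQG case this policy is determined by two algebraic Riccati equations (AREs) and an ordinary differential equation \cite{hz}, whose coefficients come from the model.

Data-driven methods aim to remove the need for that model. Integral reinforcement learning \cite{jj} was applied to LQG games with coupled costs in \cite{xsh}, and recent work treats network games \cite{zg} and finite-population social control \cite{gww}. Our starting point is the work of Xu, Chen, Wang and Shen \cite{src}, who allow the population average to enter the dynamics through a matrix $G$. They cancel this term by subtracting the states of two agents and then recover it from the averaged system. Their theorems use exact expectations of trajectories, which are approximated in practice by repeated experiments. Two questions remain: can each agent do the computation from its own trajectory, and how long must that trajectory be?

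For long-run average costs, Kizilkale and Caines \cite{kc} proved consistency and an $\varepsilon$-Nash property for adaptive mean field control. Finite-time guarantees are known for linear quadratic teams with pooled data \cite{gag}, for MFGs learned along one sample path \cite{zam,yar}, and for linear quadratic games with a commonly observed state \cite{cgz}. In these works the error bounds decay polynomially in time. One would expect the same here, since a single noisy trajectory normally determines a drift parameter with mean square error of order $1/T$.

This paper shows that the expectation fails as soon as $G\ne0$. The coupling lets the population act on every agent, and it can therefore carry information. There are three obstacles. An individual input is attenuated by the factor $1/N$. No agent observes the average state. Finally, the channel has memory, and its coefficients are the very parameters that are to be learned. Under conditions (A1)--(A4) below, our contributions are the following.

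1) For $\|G\|\ge g$ with $g\in[0,1]$ known, we construct a protocol based on own-state measurements whose mean square error, for every agent, is at most
\begin{equation*}
\frac CT\Big(e^{-cg^2T}+\frac1N\Big).
\end{equation*}
The constants do not depend on $N$, $T$ or $g$ (Theorem \ref{thm:up}).

2) If the noise is nondegenerate and the model set contains a suitable segment with $\|G\|=g$, no protocol does better, apart from the values of the two constants (Theorem \ref{thm:low}). The run length needed for mean square error $\varepsilon$ then has the exact order
\begin{equation}\label{time}
\frac1{g^2}\log\Big(1+\frac{g^2}{\varepsilon}\Big)+\frac1{N\varepsilon}.
\end{equation}
For large $N$, exploration signals that do not react to the states, such as those of \cite{src}, need a run of order at least $1/\varepsilon$ whatever the coupling.

3) If $g>0$ and the equilibrium feedback also stabilizes the average, a run of length $O(g^{-2}\log N)$ yields, with high probability, policies that form an $O(1/N)$-Nash equilibrium (Theorem \ref{thm:nash}).

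Several ingredients have precedents. Signalling through a plant goes back to Witsenhausen \cite{wit}. In multiplayer bandits, Boursier and Perchet \cite{bp} used deliberate collisions to match centralized performance; there a single player can be heard by another. Computing sums by superposition is studied in \cite{ng}, and learning from aggregate actions in \cite{viv,aw}. The restoration and amplification of a collective signal by noisy units appear in \cite{vn,fhk}. Reading a phase from its multiples is the idea of Kitaev's phase estimation \cite{kit}, and is related to chaotic analog codes \cite{cw}. The new element is a recursion in which an approximate model calibrates the channel, and the calibrated channel improves the accuracy of the model from $\delta$ to order $\delta^{9/8}$ in $O(\log(1/\delta))$ transmissions.

Sec. \ref{sec2} states the problem. Sec. \ref{sec3} develops the protocol, and Sec. \ref{sec4} proves the lower bounds. Sec. \ref{sec5} checks the conditions on an example, and Sec. \ref{sec6} concludes. Two longer proofs are in the Appendix.

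{\bf Notation:} $|\cdot|$ is the Euclidean or Frobenius norm, $\|G\|$ the operator norm, and $e_l$ a standard basis vector. For a family $X=(X_j)_{j\le N}$ indexed by the agents,
\begin{equation*}
\av{X}=\frac1N\sum_jX_j,\qquad |X|_p=\Big(\frac1N\sum_j|X_j|^p\Big)^{1/p}.
\end{equation*}
For $y\in\mathbb C^k$, $\mathrm{rms}(y)=|y|/\sqrt k$. We put $E(\phi)=\exp(2\pi\ii\phi)$. We write $Z=\mathcal O_G(r)$ if $(\mathbb E|Z|^q)^{1/q}\le C\sqrt q\,r$ for all $q\ge1$. The positive constants $c,C$ may change from line to line, and never depend on $N$, $T$ or $g$.

\section{Problem formulation}\label{sec2}
Agent $i\in\{1,\dots,N\}$, $N\ge2$, has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$, and dynamics and cost
\begin{align}
\dd x_i&=(Ax_i+Gz+Bu_i)\dd t+D\dd w_i,\qquad z=\av{x},\label{sys}\\
J_i&=\mathbb E\int_0^\infty e^{-\rho t}\big(|Q^{1/2}(x_i-\Gamma z)|^2+|R^{1/2}u_i|^2\big)\dd t.\label{cost}
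\end{align}
The $w_i$ are independent standard Brownian motions. The initial states are bounded, independent and identically distributed with mean $\bar x_0$, and independent of the noise. The data $\rho>0$, $Q\ge0$, $R>0$, $\Gamma$, $\bar x_0$ and $N$ are known, as are bounds on $D$ and on the initial states. The parameter $\theta=(A,B,G)$ is unknown. A set of policies is an \emph{$\varepsilon$-Nash equilibrium} if no agent can lower its cost by more than $\varepsilon$ while the others keep their feedback laws.

The equilibrium is described by the AREs
\begin{align}
\rho P_1&=P_1A+A^\T P_1-P_1BR^{-1}B^\T P_1+Q,\label{are1}\\
\rho P_2&=P_2(A+G)+A^\T P_2-P_2BR^{-1}B^\T P_2+Q-Q\Gamma.\label{are2}
\end{align}
The agents know a compact set $\Theta$ containing $\theta$, and a gain $K^0$, such that every model in $\Theta$ satisfies the following conditions.
\begin{enumerate}
\item[(A1)] $(A-\frac\rho2I_n,B)$ is stabilizable and $(A-\frac\rho2I_n,Q^{1/2})$ is observable.
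\item[(A2)] The matrix
$\begin{bmatrix}A+G-\frac\rho2I_n&-BR^{-1}B^\T\\ Q\Gamma-Q&\frac\rho2I_n-A^\T\end{bmatrix}$
has $n$ eigenvalues in each of the open left and right half planes, and its stable subspace is a graph over the first $n$ coordinates.
\item[(A3)] $A_0=A-BK^0$ and $M_0=A+G-BK^0$ are Hurwitz.
\item[(A4)] $(A,B)$ and $(A+G,B)$ are controllable.
\end{enumerate}
Conditions (A1) and (A2) are those of \cite{src}. Condition (A3) is the undiscounted form of the initial gain assumption made there, and (A4) takes the place of the rank conditions on the data.

Under (A1) and (A2), equations (\ref{are1}) and (\ref{are2}) have unique solutions for which, with $K_l=R^{-1}B^\T P_l$, the matrices $A-BK_1-\frac\rho2I_n$ and $A+G-BK_2-\frac\rho2I_n$ are Hurwitz; moreover $P_1>0$ (see \cite{hz,src}). The mean field equilibrium is
\begin{equation}\label{eq}
u_i=-K_1x_i-(K_2-K_1)\bar x^*(t),\qquad \bar x^*(t)=e^{(A+G-BK_2)t}\bar x_0.
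\end{equation}

\begin{definition}
A \emph{decentralized protocol} of length $T$ applies the inputs $u_i=-K^0x_i+\ell_i$ on $[0,T]$, where $\ell_i(t)$ is a bounded measurable function of $t$ and of the path of $x_i$ up to time $t$. The bound may depend on the protocol. For every model under consideration we require
\begin{equation}\label{power}
\mathbb E\int_0^T|\ell_i|^2\dd t\le T,\qquad 1\le i\le N.
\end{equation}
At time $T$, agent $i$ computes estimates $\hat K_{1,i},\hat K_{2,i},\hat x_i(\cdot)$ from its own path. Its error is
\begin{equation*}
\mathcal E_i=|\hat K_{1,i}-K_1|^2+|\hat K_{2,i}-K_2|^2+\int_0^\infty e^{-\rho t}|\hat x_i-\bar x^*|^2\dd t.
\end{equation*}
\end{definition}

The agents thus share a clock. They may also share a random seed that is independent of the system, although our protocol uses none. As in \cite{src}, data collection precedes the game, and the agents follow the protocol during it.

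\begin{problem}\label{prob}
Let $\Theta_g=\{\theta\in\Theta:\|G\|\ge g\}$. Find the order of the least value of $\sup_{\theta\in\Theta_g}\max_i\mathbb E\mathcal E_i$ over all decentralized protocols of length $T$.
\end{problem}

The matrices $P_1,P_2$ describe stable subspaces of matrices without imaginary eigenvalues, so they are smooth in $\theta$ near $\Theta$. The same then holds for $\bar x^*$ in the discounted $L^2$ norm. Hence an agent that computes (\ref{eq}) from a model $\hat\theta_i\in\Theta$ has
\begin{equation}\label{lip}
\mathcal E_i\le C|\hat\theta_i-\theta|^2.
\end{equation}

\section{Decentralized data-driven equilibrium computation}\label{sec3}
We first give each agent a private statistic, then turn the coupling into a channel, and finally use the channel to average the statistics. Throughout this section $\theta\in\Theta_g$.

\subsection{System transformation and data collection}
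As in \cite{src}, we separate the average from the differences. During data collection, $z$ has drift matrix $M_0$ and $x_j-z$ has drift matrix $A_0$. Put $\Phi(t)=e^{M_0t}-e^{A_0t}$. For $t\ge t_0$,
\begin{align}
x_j(t)={}&e^{A_0(t-t_0)}x_j(t_0)+\Phi(t-t_0)z(t_0)+o_j(t)+o_c(t)\notag\\
&+\int_{t_0}^t\big[e^{A_0(t-r)}B\ell_j(r)+\Phi(t-r)B\av{\ell(r)}\big]\dd r,\label{dec}
\end{align}
where
\begin{equation*}
o_j(t)=\int_{t_0}^te^{A_0(t-r)}D\dd w_j(r),\qquad o_c(t)=\int_{t_0}^t\Phi(t-r)D\dd\av{w}(r).
\end{equation*}
The processes $o_j$ are independent of each other and of the history at $t_0$. Suppose that all $|\ell_j|$ are bounded by $U\ge1$. By (A3), for $t\ge t_0+\tau$, the contribution to (\ref{dec}) of the states at $t_0$ and of the inputs before $t-\tau$ is at most
\begin{equation}\label{psi}
\psi_j=Ce^{-c\tau}\big(U+|x_j(t_0)|+|z(t_0)|\big).
\end{equation}

Let $\sigma_j=1$ for $j\le\lfloor N/2\rfloor$ and $\sigma_j=-\lfloor N/2\rfloor/\lceil N/2\rceil$ otherwise. Then $\av\sigma=0$ and $\frac12\le|\sigma_j|\le1$. Fix distinct positive multiples $\omega_{lk},\omega'_{lk}$ of $2\pi$, for $1\le l\le m$ and $0\le k\le n$. For a positive integer $\tau$, the procedure {\sc Probe}$(\tau)$ applies
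\begin{equation*}
\ell_j(t)=\sum_{l,k}e_l\big(\cos\omega_{lk}t+\sigma_j\cos\omega'_{lk}t\big),\qquad t_0\le t\le t_0+2\tau.
\end{equation*}
Agent $j$ stores in a vector $\xi_j$ the real and imaginary parts of
\begin{equation*}
\frac2{\sqrt\tau}\int_{t_0+\tau}^{t_0+2\tau}x_je^{-\ii\omega_{lk}t}\dd t,\qquad
\frac2{\sigma_j\sqrt\tau}\int_{t_0+\tau}^{t_0+2\tau}x_je^{-\ii\omega'_{lk}t}\dd t.
\end{equation*}
Let $S(\theta)$ be the corresponding real vector formed from $(\ii\omega_{lk}I_n-M_0)^{-1}Be_l$ and $(\ii\omega'_{lk}I_n-A_0)^{-1}Be_l$, and put $\mu=\sqrt\tau S(\theta)$.

\begin{lemma}\label{lem:probe}
The map $S$ is bi-Lipschitz on $\Theta$. Moreover,
\begin{equation}\label{xi}
|\xi_j-\mu-\eta_j|\le\eta_c+\psi_j,
\end{equation}
where $\eta_j$ is a centered Gaussian function of $o_j$ with $\mathbb E|\eta_j|^2\le C$, and $\eta_c=\mathcal O_G(N^{-1/2})$.
\end{lemma}
\begin{IEEEproof}
The periodic response to the probe contributes exactly $\mu$, by orthogonality. The contributions of $o_j$ and $o_c$ are $\tau^{-1/2}$ times Wiener integrals of bounded kernels over an interval of length $2\tau$, with respect to $w_j$ and $\av w$. The transient contributes at most $\psi_j$. This proves (\ref{xi}).

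The map $S$ is smooth. Let $X_{lk}=(\ii\omega_{lk}I_n-M_0)^{-1}Be_l$. We claim that the vectors $(X_{lk},e_l)$ span $\mathbb C^{n+m}$. If $\alpha^\T X_{lk}+\beta_l=0$ for all $l,k$, then each rational function $\alpha^\T(sI_n-M_0)^{-1}Be_l+\beta_l$ has $n+1$ zeros and vanishes identically. So $\beta=0$, and $\alpha=0$ by (A4). For a second model, marked by primes,
\begin{equation*}
(M_0-M_0')X_{lk}+(B-B')e_l=(\ii\omega_{lk}I_n-M_0')(X_{lk}-X'_{lk}).
\end{equation*}
By compactness, $|M_0-M_0'|+|B-B'|\le C|S(\theta)-S(\theta')|$. The same argument applies to $A_0$, and $(A_0,M_0,B)$ determines $\theta$ linearly.
\end{IEEEproof}

Let $\Pi(y)$ be a measurable choice of a minimizer of $|S(\cdot)-y|$ over $\Theta_g$. By Lemma \ref{lem:probe},
\begin{equation}\label{proj}
|\Pi(y)-\theta|\le C|y-S(\theta)|.
\end{equation}
Thus $\Pi(\xi_j/\sqrt\tau)$ has error of order $\tau^{-1/2}$. Apart from transients, the average $\av\xi$ is more accurate by the factor $N^{-1/2}$, but no agent knows it.

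\subsection{Signalling through the coupling}
Let $0<g\le1$. For a model $\vartheta\in\Theta_g$, denote its matrices by $A_{0,\vartheta},M_{0,\vartheta},B_\vartheta,G_\vartheta$. Let $v_\vartheta$ be the minimum-energy input that steers
$\dot\zeta=M_{0,\vartheta}\zeta+B_\vartheta v$
through $0,e_1,\dots,e_n,0$ at the times $0,1,\dots,n+1$, and let $\zeta_\vartheta$ be the resulting path. Define
\begin{equation*}
\varphi_\vartheta=g\,G_\vartheta\zeta_\vartheta\Big/\int_0^{n+1}|G_\vartheta\zeta_\vartheta|^2\dd t.
\end{equation*}
By the Gramian formula, $v_\vartheta$, $\zeta_\vartheta$ and $\dot\zeta_\vartheta$ are bounded and Lipschitz in $\vartheta$ in the supremum norm. Also $\int\zeta_\vartheta\zeta_\vartheta^\T\dd t\ge cI_n$, so the denominator is of order $\|G_\vartheta\|^2$. In the norm $\|\varphi\|_*=\sup|\varphi|+\sup|\dot\varphi|$, it follows that
\begin{equation}\label{phi}
\|\varphi_\vartheta\|_*\le C,\qquad
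\|\varphi_\vartheta-\varphi_\theta\|_*\le\frac{Cg|\vartheta-\theta|}{\|G_\vartheta\|\,\|G\|}\le\frac{C|\vartheta-\theta|}{\|G\|}.
\end{equation}

A \emph{round} is a time interval of length $n+1$, to which these functions are translated. Fix an amplitude $a\ge1$. In round $k$, agent $j$ \emph{sends} a real number $s_j^k$ by applying
\begin{equation*}
\ell_j=(a/g)\,s_j^k\,v_{\hat\theta_j},
\end{equation*}
where $\hat\theta_j\in\Theta_g$ is its current model. It \emph{receives with the model} $\vartheta_j\in\Theta_g$ the number
\begin{equation}\label{rec}
r_j^k=\frac1a\int_{\text{round }k}\varphi_{\vartheta_j}^\T\big(\dd x_j-A_{0,\vartheta_j}x_j\dd t-B_{\vartheta_j}\ell_j\dd t\big).
\end{equation}
The integral is defined pathwise by integration by parts. Let $O_j^k$ and $O_c^k$ be the suprema of $|o_j|$ and $|o_c|$ over round $k$. Then $O_j^k=\mathcal O_G(1)$ and $O_c^k=\mathcal O_G(N^{-1/2})$.

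\begin{lemma}\label{lem:chan}
Consider consecutive rounds $k=0,1,\dots$ that follow a silence ($\ell=0$) of length $\tau$ after $t_0$. Put $d_j=|\hat\theta_j-\theta|/g$ and $d_j'=|\vartheta_j-\theta|/g$. Then
\begin{align}
r_j^k&=\av{s^k}+\mathcal I_j^k+\nu_j^k(\vartheta_j)+\varsigma_j^k,\label{chan}\\
\mathcal I_j^k&=\sum_{l\le k}\Big[\alpha_j^{k-l}s_j^l+\frac1N\sum_i\beta_{ji}^{k-l}s_i^l\Big].\notag
\end{align}
The coefficients $\alpha,\beta$ depend only on the models. With constants independent of $a$,
\begin{gather}
|\alpha_j^k|\le Ce^{-ck}d_j',\qquad|\beta_{ji}^k|\le Ce^{-ck}(d_j'+d_i),\qquad|\varsigma_j^k|\le C(O_c^k+\psi_j),\label{coef}\\
|\nu_j^k(\vartheta_j)|\le CO_j^k/a,\qquad|\nu_j^k(\vartheta_j)-\nu_j^k(\theta)|\le Cd_j'O_j^k.\label{nu}
\end{gather}
Here $\nu_j^k(\vartheta)$ is a linear function of $o_j$, and $\nu_j^k(\theta)=a^{-1}\int_{\text{round }k}\varphi_\theta^\T D\dd w_j$.
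\end{lemma}
\begin{IEEEproof}
Insert (\ref{dec}) into (\ref{rec}). The term $o_j$ gives $\nu_j^k(\vartheta_j)$. The term $o_c$ and the terms bounded by (\ref{psi}) give $\varsigma_j^k$. Their bounds follow from (\ref{phi}).

Let $x_j^s$ and $z^s$ be the responses to the messages. Their contribution to (\ref{rec}) is
\begin{equation*}
\frac1a\int\varphi_{\vartheta_j}^\T\big[Gz^s+(A_0-A_{0,\vartheta_j})x_j^s+(B-B_{\vartheta_j})\ell_j\big]\dd t.
\end{equation*}
The input $v_\theta$ returns the average to zero. Hence, $k$ rounds after it is sent, a unit message of agent $i$ contributes
\begin{equation*}
\frac a{gN}\big[\zeta_\theta\mathbf 1_{k=0}+O(gd_ie^{-ck})\big]
\end{equation*}
to $z^s$. It contributes $(a/g)\,O(e^{-ck})(\mathbf 1_{i=j}+1/N)$ to $x_j^s$. Finally, $g^{-1}\int\varphi_{\vartheta_j}^\T G\zeta_\theta\dd t=1+O(d_j')$ by (\ref{phi}). Collecting terms gives (\ref{chan}) and (\ref{coef}).
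\end{IEEEproof}

A complex message is sent in two consecutive rounds, real part first. The corresponding complex noise $\nu_j^k(\theta)$ has independent, identically distributed Gaussian components. Its law is therefore invariant under rotations and conjugation, whatever the matrix $D$.

\subsection{Data-based refinement}
An agent receives with noise of fixed size, so a precise number has to be encoded. For $b\in\{0,1\}^{2L}$, let $\kappa_0(b)=0$ and $\kappa_k(b)=4\kappa_{k-1}(b)+b_k$.

\begin{lemma}\label{lem:code}
For every $L\ge1$ there is a list $\mathcal B$ of $64$ strings in $\{0,1\}^{2L}$ with the following property. The vectors
\begin{equation*}
\mathcal C(\phi)=\big(E(\kappa_k(b)\phi)\big)_{b\in\mathcal B,\,1\le k\le2L}
\end{equation*}
satisfy $\mathrm{rms}(\mathcal C(\phi)-\mathcal C(\phi'))\ge1/34$ whenever $\mathrm{dist}(\phi-\phi',\mathbb Z)\ge4^{-L}$.
\end{lemma}
\begin{IEEEproof}
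Choose all bits independently and uniformly. Fix $x\in[4^{-L},1/2]$, and take the integer $0\le h<L$ with $y=4^hx\in(1/8,1/2]$. For $1\le k\le L$,
\begin{equation*}
\kappa_{k+h}x\in4^{h+1}\kappa_{k-1}x+b_ky+[0,y/3].
\end{equation*}
The two arcs of $\mathbb R/\mathbb Z$ given by $b_k=0$ and $b_k=1$ are at distance at least $1/12$. So one of them, which can be selected from $b_1,\dots,b_{k-1}$, is at distance at least $1/24$ from $0$. The number of pairs $(b,k)$ with $\mathrm{dist}(\kappa_k(b)x,\mathbb Z)\ge1/24$ therefore dominates a binomial variable with parameters $64L$ and $1/2$. By Hoeffding's inequality it is below $16L$ with probability at most $e^{-8L}$.

Take a grid of mesh $16^{-L}/48$ in $[4^{-L},1/2]$. Since $48\cdot16^Le^{-8L}<1$, some list works at all grid points. Since $\kappa_k\le16^L$, for every $x$ in the interval at least one eighth of the $128L$ pairs satisfy $\mathrm{dist}(\kappa_k(b)x,\mathbb Z)\ge1/48$. The claim follows from $|E(x)-1|\ge4\,\mathrm{dist}(x,\mathbb Z)$ and symmetry.
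\end{IEEEproof}

Fix one such list for each $L$. Let $[\,\cdot\,]_H$ denote clipping to $[-H,H]$, and put
\begin{equation*}
f(r)=\big(r/\max\{|r|,1/2\}\big)^4,\qquad r\in\mathbb C.
\end{equation*}
This function is bounded by $1$ and is $8$-Lipschitz.

The procedure {\sc Refine}$(L,\tau)$ starts at a time $t_0$ with models $\hat\theta_j\in\Theta_g$, and uses
\begin{equation*}
H=2^L,\qquad\delta=H^{-8}.
\end{equation*}
The agents first run {\sc Probe}$(\tau)$ and set
\begin{equation*}
\check\theta_j=\Pi(\xi_j/\sqrt\tau),\qquad\hat\mu_j=\sqrt\tau S(\hat\theta_j).
\end{equation*}
They then perform the next two steps for each coordinate of $\xi_j$ in turn. We keep the letters $\xi_j,\hat\mu_j,\mu$ for that coordinate. All messages are sent, and all $r_j^k$ are received, with the model $\hat\theta_j$.

\emph{Step 1 (amplification).} Stay silent for time $\tau$. In the rounds $k=0,\dots,8L-1$ send $s_j^k$, where
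\begin{equation*}
s_j^0=[\xi_j-\hat\mu_j]_H,\qquad s_j^{k+1}=[2r_j^k]_H.
\end{equation*}
Put $\xi_j'=\hat\mu_j+\delta s_j^{8L}$.

\emph{Step 2 (reading).} Stay silent for time $\tau$ and set $q_j=\xi_j$. For $\lambda=H^{-1},1,H,\dots,H^7$, in this order, perform the following \emph{reading}. Put $\phi_j=\lambda\xi_j'$. For each $b\in\mathcal B$, send the complex messages
\begin{equation}\label{relay}
s_j^1=E(b_1\phi_j),\qquad s_j^k=f(r_j^{k-1})E(b_k\phi_j),\quad2\le k\le2L.
\end{equation}
Evaluate (\ref{rec}) for these $128L$ messages also with the model $\check\theta_j$, which gives a vector $\check r_j$. Let $\hat\phi_j\in[0,1]$ minimize $\mathrm{rms}(\check r_j-\mathcal C(\cdot))$, and replace $q_j$ by a nearest point of $(\hat\phi_j+\mathbb Z)/\lambda$.

When all coordinates have been treated, the new model is $\hat\theta_j^+=\Pi(q_j/\sqrt\tau)$. The inputs $\ell_j$ in this procedure are bounded by $U=CaH/g$.

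\begin{remark}
The old estimates $\hat\mu_j$ are close together, but they share a bias of order $\delta$. In Step 1 the mean message doubles in every round while the individual noise stays bounded. This magnifies the bias until it can be removed, and a channel error of order $\delta$ has only a second-order effect. In Step 2 the population generates the codeword of its mean phase, although no agent knows that phase accurately. Decoding with the fresh model $\check\theta_j$ allows an agent with a poor old estimate to recover.
\end{remark}

\begin{lemma}\label{lem:ref}
There are constants $a,\Lambda\ge1$ and an integer $L_0\ge32$ with the following property. Suppose that
\begin{equation*}
L\ge L_0,\qquad\delta\ge N^{-0.49},\qquad\tau\ge\Lambda L/g^2,
\end{equation*}
and that the $\ell_j$ are bounded by $U$ before $t_0$. Then there is $Z=\mathcal O_G(N^{-1/2})$ such that on the event
\begin{equation}\label{hyp}
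\sqrt\tau\,|\hat\theta-\theta|_{32}\le\delta,
\end{equation}
apart from an event of probability at most $CL^2N^{-4}$:
\begin{enumerate}
\item[1)] $\sqrt\tau\,|\hat\theta^+-\theta|_{32}\le C(H^{-9}+Z)$;
\item[2)] $\sqrt\tau\,|\hat\theta_j^+-\theta|\le C(H^{-9}+Z)$ for all but a fraction $2H^{-640}$ of the agents;
\item[3)] $|s^k|_2\le C$ in every round.
\end{enumerate}
Whether or not (\ref{hyp}) holds, $\tau^2\,\mathbb E|\hat\theta_j^+-\theta|^4\le CH^4$ for all $j$.
\end{lemma}

The proof is given in Appendix \ref{app:ref}.

\subsection{Overall design mechanism}
Let $c_1>0$ be a small constant, and put
\begin{equation*}
L_*=\Big\lfloor\min\Big\{c_1g^2T,\ \frac{0.49}8\log_2N\Big\}\Big\rfloor.
\end{equation*}

\begin{algorithm}[h]
\caption{Decentralized equilibrium computation, agent $j$}\label{alg}
\eIf{$L_*<L_0$}{
Run {\sc Probe}$(\tau)$ with $\tau=\lfloor c_1T\rfloor$ and set $\hat\theta_j\gets\Pi(\xi_j/\sqrt\tau)$ (if $\tau=0$, take any $\hat\theta_j\in\Theta_g$)\;
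}{
$h\gets\lceil c_1\Lambda T/L_*\rceil$\;
Run {\sc Probe}$(\tau)$ with $\tau=2^{18L_0}hL_0$ and set $\hat\theta_j\gets\Pi(\xi_j/\sqrt\tau)$\;
\For{$L=L_0,L_1,\dots,L_*$, where $L_{k+1}=\min\{L_*,\lfloor17L_k/16\rfloor\}$}{
Run {\sc Refine}$(L,hL)$ and set $\hat\theta_j\gets\hat\theta_j^+$\;}
}
Set $\ell_j=0$ until time $T$\;
\KwResult{$\hat K_{1,j},\hat K_{2,j},\hat x_j$, computed from (\ref{are1})--(\ref{eq}) with the model $\hat\theta_j$.}
\end{algorithm}

\begin{theorem}\label{thm:up}
Suppose that (A1)--(A4) hold on $\Theta$, and let $c_1$ be small enough. For all $N\ge2$, $T\ge1$ and $g\in[0,1]$, Algorithm \ref{alg} is a decentralized protocol of length $T$ on $\Theta_g$, and
\begin{equation}\label{up}
\sup_{\theta\in\Theta_g}\max_i\mathbb E\mathcal E_i\le\frac CT\Big(e^{-cg^2T}+\frac1N\Big).
\end{equation}
The same bound holds for $\mathbb E|\hat\theta_i-\theta|^2$.
\end{theorem}
\begin{IEEEproof}
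By (\ref{lip}), it is enough to estimate $\hat\theta_i-\theta$. If $L_*<L_0$, then $g^2T$ or $N$ is bounded by a constant, so the right side of (\ref{up}) is of order $1/T$. Lemma \ref{lem:probe} and (\ref{proj}) give this bound, and (\ref{power}) holds for small $c_1$.

Let $L_*\ge L_0$. Then $\Lambda/g^2\le h\le2c_1\Lambda T/L_*$. Every call of {\sc Refine} therefore satisfies the deterministic conditions of Lemma \ref{lem:ref}. We may enlarge $L_0$, and doing so forces $N$ to be large.

By Lemma \ref{lem:probe} and fact (F1) in Appendix \ref{app:ref}, the first probe has $|\xi-\mu|_{32}\le C$ except with probability $CN^{-4}$. Thus
\begin{equation*}
\sqrt{hL_0}\,|\hat\theta-\theta|_{32}\le C2^{-9L_0}\le2^{-8L_0},
\end{equation*}
which is (\ref{hyp}) for the first call.

Suppose that (\ref{hyp}) holds for the call with $L=L_k$. Except with probability $N^{-4}$, we have $Z\le C\sqrt{\log N/N}$. Since $L_{k+1}\le17L_k/16$, Lemma \ref{lem:ref} gives
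\begin{equation*}
\sqrt{hL_{k+1}}\,|\hat\theta^+-\theta|_{32}\le C\big(2^{-9L_k}+\sqrt{\log N/N}\big)\le2^{-8L_{k+1}}.
\end{equation*}
The last step uses $2^{-8L_{k+1}}\ge\max\{2^{-8.5L_k},N^{-0.49}\}$. So (\ref{hyp}) holds for the next call. As $L_*\le\log_2N$, the conclusions of Lemma \ref{lem:ref} and the bound on $Z$ hold for all calls on an event $\Omega_0$ with $\mathbb P(\Omega_0^c)\le CN^{-3}$.

The last call has $\tau\ge c_1\Lambda T$ and $H=2^{L_*}\le N^{1/16}$. Using conclusion 1) on $\Omega_0$ and the fourth moment bound on its complement,
\begin{equation*}
\tau\,\mathbb E|\hat\theta^+-\theta|_2^2\le C\big(2^{-18L_*}+N^{-1}+H^2N^{-3/2}\big)\le C\big(e^{-cg^2T}+N^{-1}\big).
\end{equation*}
Here we used $18\cdot0.49/8>1$.

A call of {\sc Refine}$(L,\tau)$ lasts at most $C\tau$. On $\Omega_0$, its input energy averaged over the agents is at most $C(\tau+a^2L/g^2)\le C\tau$, by conclusion 3). On $\Omega_0^c$ it is at most $CH^2\tau$. The $L_k$ grow geometrically, except possibly at the last step, so $\sum_khL_k\le ChL_*$. The duration and the expected average energy are therefore at most $Cc_1T$, with $C$ independent of $c_1$.

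Finally, agents with the same $\sigma_j$ are exchangeable, and each of the two groups has at least $N/3$ members. The expected error and energy of each agent are thus at most three times the population averages. A small $c_1$ gives (\ref{power}) and a duration of at most $T$.
\end{IEEEproof}

We now let the agents play the game (\ref{sys})--(\ref{cost}), with new initial states and noises, using the learned policies
\begin{equation}\label{learned}
u_i=-\hat K_{1,i}x_i-(\hat K_{2,i}-\hat K_{1,i})\hat x_i(t).
\end{equation}

\begin{theorem}\label{thm:nash}
Suppose that (A1)--(A4) hold and that $A+G-BK_1-\frac\rho2I_n$ is Hurwitz on $\Theta$. There are constants $C,N_0$ such that the following holds for $g\in(0,1]$, $\theta\in\Theta_g$, $N\ge N_0$ and $T\ge Cg^{-2}\log N$. With probability at least $1-CN^{-3}$ over the data, the policies (\ref{learned}) form a $C/N$-Nash equilibrium. The deviating agent may know $\theta$ and observe all states.
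\end{theorem}

The proof is given in Appendix \ref{app:nash}.

\section{Lower bounds}\label{sec4}
Both terms of (\ref{up}) are necessary, even when only one scalar is unknown and only $K_1$ is wanted.

\begin{theorem}\label{thm:low}
Suppose that (A1)--(A4) hold, that $D$ is square and invertible, and that $\Theta$ contains the segment
\begin{equation}\label{seg}
\theta_s=(A+sI_n,B,G),\qquad0\le s\le s_0,
\end{equation}
where $s_0>0$. For every decentralized protocol of length $T\ge1$ on this segment and every agent $i$,
\begin{equation}\label{low}
\sup_s\mathbb E_{\theta_s}|\hat K_{1,i}-K_1(\theta_s)|^2\ge\frac cT\Big(e^{-C\|G\|^2T}+\frac1N\Big).
\end{equation}
Moreover:
\begin{enumerate}
\item[1)] the lower bound $c/(NT)$ remains valid if the inputs and estimates may use all $N$ trajectories;
\item[2)] if the $\ell_j$ do not depend on the states and $N\ge N_0$, the left side of (\ref{low}) is at least $c/T$.
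\end{enumerate}
The constants $c,C,N_0$ depend on the segment only through $\Theta$ and $s_0$.
\end{theorem}
\begin{IEEEproof}
Let $F_s=A+sI_n-BK_1(\theta_s)-\frac\rho2I_n$. Differentiating (\ref{are1}) gives
\begin{equation*}
\frac{\dd P_1}{\dd s}=2\int_0^\infty e^{F_s^\T t}P_1e^{F_st}\dd t\ge cI_n.
\end{equation*}
Since $RK_1B=B^\T P_1B$ and $B\ne0$,
\begin{equation}\label{sep}
|K_1(\theta_s)-K_1(\theta_{s'})|\ge c|s-s'|.
\end{equation}
By (\ref{dec}), (A3) and (\ref{power}),
\begin{equation}\label{energy}
\mathbb E_{\theta_s}\int_0^T\big(|x_j|^2+|z|^2\big)\dd t\le CT.
\end{equation}
The $\ell_j$ are bounded and $D$ is invertible. Hence the systems below have unique laws, which can be compared by Girsanov's theorem. A random seed, if there is one, is included in every observation.

The relative entropy of the law of all trajectories under $\theta_s$, with respect to that under $\theta_0$, equals
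\begin{equation*}
\frac{s^2}2\sum_j\mathbb E_{\theta_s}\int_0^T|D^{-1}x_j|^2\dd t\le Cs^2NT.
\end{equation*}
Take $s=c/\sqrt{NT}$ with $c$ small. By Pinsker's inequality, every test between the two models errs with probability at least $1/4$ under one of them. With (\ref{sep}), this proves 1).

For the exponential term, let $\mathbb P_s$ be the law of the observation of agent $i$ under $\theta_s$. Modify this system by replacing the drift of agent $i$ alone with $(A-BK^0)x_i+B\ell_i$. The observation of agent $i$ then has a law $\mathbb P_\circ$ that does not depend on $s$, because $\ell_i$ uses only $x_i$. Girsanov's theorem, data processing and (\ref{energy}) give, for $s\le s_0/\sqrt T$,
\begin{equation*}
\mathrm{KL}(\mathbb P_s\|\mathbb P_\circ)\le\frac12\mathbb E_{\theta_s}\int_0^T|D^{-1}(sx_i+Gz)|^2\dd t\le C(1+\|G\|^2T)=:\mathcal K.
\end{equation*}
Choose $J=\lceil4e^{2\mathcal K}\rceil$ equally spaced points of $[0,s_0/\sqrt T]$. Under the uniform prior on them, the mutual information between $s$ and the observation is at most $\mathcal K$. By Fano's inequality \cite{tsy}, every rule for identifying the point errs with probability at least $1-(\mathcal K+\log2)/\log J\ge1/2$. By (\ref{sep}), the risk is at least $c/(TJ^2)$. Together with 1), this proves (\ref{low}).

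For 2), reveal to agent $i$ all initial states and all $w_j$ with $j\ne i$. Then $Y=N^{-1}\sum_{j\ne i}x_j$ solves a linear equation driven by $x_i$ and the revealed data. It is thus a causal function $Y_s$ of them. Along the same path of $x_i$,
\begin{equation*}
\frac{\dd}{\dd t}(Y_s-Y_0)=\Big(A-BK^0+\frac{N-1}NG\Big)(Y_s-Y_0)+sY_s,
\end{equation*}
with zero initial value. The matrix is uniformly Hurwitz for $N\ge N_0$. The drifts of $x_i$ under $\theta_s$ and $\theta_0$ differ by $sx_i+G(Y_s-Y_0)$. By (\ref{energy}), the relative entropy is at most $Cs^2T$. The two-point argument with $s=c/\sqrt T$ completes the proof.
\end{IEEEproof}

The two theorems answer Problem \ref{prob}. In terms of the run length, the answer is as follows.

\begin{corollary}
Suppose that the conditions of Theorem \ref{thm:low} hold with $\|G\|=g\in[0,1]$. For $\varepsilon\in(0,1]$, the infimum of the lengths $T\ge1$ for which some decentralized protocol achieves $\sup_{\theta\in\Theta_g}\max_i\mathbb E\mathcal E_i\le\varepsilon$ lies between two constant multiples of (\ref{time}). At $g=0$, the first term of (\ref{time}) is read as $1/\varepsilon$.
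\end{corollary}
\begin{IEEEproof}
Put $x=g^2T$ in (\ref{up}) and (\ref{low}). For fixed $c,C>0$, the solution of $xe^{cx}=Cy$ lies between two constant multiples of $\log(1+y)$, uniformly in $y>0$. Apply this with $y=g^2/\varepsilon$. The term $1/(NT)$ and the case $g=0$ are immediate.
\end{IEEEproof}

\section{An example}\label{sec5}
The first example of \cite{src} has
\begin{equation*}
A=\begin{bmatrix}5&3\\10&12\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
G=\begin{bmatrix}1&2\\3&5\end{bmatrix},\quad
K^0=\begin{bmatrix}35&25\end{bmatrix},
\end{equation*}
and uniformly distributed initial states. Conditions (A1) and (A2) are verified there. The matrix $A_0$ has trace $-8$ and determinant $10$, and $M_0$ has trace $-2$ and determinant $62$, so (A3) holds. The upper right entries of $A$ and $A+G$ are nonzero, so (A4) holds. With the reported gain $K_1\approx[75.85,\ 38.43]$, the matrix $A+G-BK_1$ has negative trace and positive determinant.

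Theorems \ref{thm:up} and \ref{thm:nash} therefore apply on a neighborhood of this model. A single run of length $O(\log N)$ gives an $O(1/N)$-Nash equilibrium with high probability, and no trajectories are exchanged. The matrix $D$ of that example is singular. The upper bounds allow this, whereas Theorem \ref{thm:low} needs an invertible $D$.

\section{Conclusion}\label{sec6}
Under (A1)--(A4), coupling in the dynamics lets a population pool its data while each agent measures only its own state. With nondegenerate noise, and on model sets containing a segment (\ref{seg}), the optimal run length has the order (\ref{time}). This expression passes continuously from the usual $1/\varepsilon$ at zero coupling to a logarithmic dependence on $1/\varepsilon$, down to the accuracy of centralized estimation.

The results concern rates. The constants in the protocol are large, and we make no claim about its numerical performance at moderate $N$. The protocol also needs a common clock, a known lower bound on the coupling, and cooperation during data collection. It remains open whether these requirements can be removed, and whether nonlinear mean field couplings allow the same acceleration.

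\appendices
\section{Proof of Lemma \ref{lem:ref}}\label{app:ref}
We say that a bound holds \emph{with high probability} (w.h.p.) if it fails on an event of probability at most $CN^{-4}$. We use $O(L^2)$ such bounds, and we work on the event (\ref{hyp}). The constants in the accuracy estimates do not depend on $a$, $\Lambda$ or $L_0$. We shall choose a small $c_0>0$, then $a$, then $\Lambda$, and finally $L_0$.

\subsection{Preliminary bounds}
Two facts are used, sometimes conditionally on the past.

(F1) Let the $Y_j$ be independent, with moments of each order bounded uniformly in $j$ and $N$, and let the $\gamma_j$ be deterministic. Then w.h.p.
\begin{equation*}
|\av{\gamma(Y-\mathbb EY)}|\le N^{-0.49}|\gamma|_2.
\end{equation*}
Indeed, the Marcinkiewicz--Zygmund and Minkowski inequalities bound the $L^q$ norm of the left side by $C_qN^{-1/2}|\gamma|_2$. Now apply Markov's inequality with $q=400$.

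(F2) If $N$ independent events each have probability at most $x^{10}$, where $x\le1/2$, then w.h.p. at most a fraction $x$ of them occur. For $x\le N^{-1/2}$ this follows from the union bound. Otherwise the Chernoff bound gives a failure probability of at most $(ex^9)^{xN}\le2^{-\sqrt N}$.

Apply (\ref{dec}) from time $0$, and apply (F1) to $64$th powers. This gives $|x(t_0)|_{64}\le CU$ w.h.p., and also $\mathbb E|x_j(t_0)|^4\le CU^4$. Since $\tau\ge\Lambda L/g^2$, for $\Lambda$ large in terms of $a$ we have $CUe^{-c\tau}\le H^{-20}$. Hence w.h.p., for all rounds,
\begin{equation}\label{basic}
|\psi|_{64}\le H^{-20},\qquad\eta_c+O_c^k\le\delta,\qquad|\xi-\mu|_{64}+|O^k|_{64}\le C.
\end{equation}
In addition, $\mathbb E|\xi_j-\mu|^4\le C$. From (\ref{hyp}) and $g\sqrt\tau\ge1$ we obtain
\begin{equation}\label{dd}
|d|_{32}\le\delta,\qquad|\hat\mu-\mu|_{32}\le C\delta.
\end{equation}
We now fix one coordinate.

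\subsection{Amplification}
We prove that w.h.p.
\begin{equation}\label{amp}
|\xi'-\mu|_2\le C\delta,\qquad|\av{\xi'}-\mu|\le C(H^{-9}+Z).
\end{equation}
Put $y_j^0=\xi_j-\hat\mu_j$ and $y_j^{k+1}=2\nu_j^k(\hat\theta_j)+2\varsigma_j^k$. By (\ref{chan}),
\begin{equation}\label{recur}
s_j^k=2\av{s^{k-1}}+2\mathcal I_j^{k-1}+y_j^k+\Delta_j^k.
\end{equation}
Here $\Delta_j^k$ is the change caused by clipping, and terms with index $-1$ are zero. Since $|s_j^k|\le H$, the bounds (\ref{coef}) and (\ref{dd}) give
\begin{equation}\label{inter}
|\mathcal I^k|_{32}\le C\delta H,\qquad
\av{\mathcal I^k}=\sum_{l\le k}\av{\gamma^{k-l}s^l},\qquad|\gamma^k|_2\le Ce^{-ck}\delta,
\end{equation}
where $\gamma_j^k=\alpha_j^k+N^{-1}\sum_i\beta_{ij}^k$. These weights are determined by the history at $t_0$.

Given that history, $y^k$ is the sum of two families. The first consists of centered Gaussian variables of bounded variance that are independent across agents. The second has $|\cdot|_{32}$ norm at most $C\delta$, by (\ref{xi}), (\ref{basic}) and (\ref{dd}). So (F1) gives, w.h.p. for all $k,l\le8L$,
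\begin{equation}\label{ybound}
|y^k|_{32}\le C,\qquad|\av{y^k}|\le C_0\delta,\qquad|\av{\gamma^ly^k}|\le C\delta|\gamma^l|_2.
\end{equation}
Moreover,
\begin{equation}\label{ysum}
\Big|\sum_{k=0}^{8L}2^{-k}\av{y^k}-(\mu-\av{\hat\mu})\Big|\le C(Z+H^{-20}),
\end{equation}
where
\begin{equation*}
Z=|\av\eta|+\eta_c+\sum_{k<8L}2^{-k}\big(|\av{\nu^k(\hat\theta)}|+O_c^k\big).
\end{equation*}
The conditional variances of the $\nu_j^k(\hat\theta_j)$ are bounded for all models in $\Theta_g$. Hence $Z=\mathcal O_G(N^{-1/2})$ without any restriction to (\ref{hyp}).

We show by induction on $k\le8L$ that
\begin{equation}\label{ind}
|\av{s^k}|\le(2C_0+1)2^k\delta.
\end{equation}
Suppose that this holds for all indices below $k$. Recall that $2^{8L}\delta=1$. For $l\le k$, the value of $s^l$ before clipping therefore has $|\cdot|_{32}$ norm at most $C$, by (\ref{recur})--(\ref{ybound}). Clipping changes a number $s$ by at most $|s|^{16}/H^{15}$. Thus
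\begin{equation*}
|\Delta^l|_2\le CH^{-15}=C\delta^2H,\qquad l\le k.
\end{equation*}
Insert (\ref{recur}) into the second formula of (\ref{inter}). Use (\ref{ybound}) for the terms containing $y$, and the Cauchy--Schwarz inequality for the others. This gives
\begin{equation*}
|\av{\mathcal I^{l-1}}|\le C\delta\big(2^l\delta+\delta H\big)\le C2^l\delta^2H,\qquad l\le k.
\end{equation*}
Now average (\ref{recur}) at index $l$, multiply by $2^{-l}$, and sum over $l\le k$. For $L_0$ large,
\begin{equation}\label{tele}
\Big|2^{-k}\av{s^k}-\sum_{l\le k}2^{-l}\av{y^l}\Big|\le CL\delta^2H\le H^{-9}.
\end{equation}
With (\ref{ybound}), this proves (\ref{ind}) at index $k$.

We have also shown that $|s^k|_{32}\le C$. This gives conclusion 3), since the messages of Step 2 have modulus at most $1$. With (\ref{dd}), it gives the first bound in (\ref{amp}). The second follows from (\ref{ysum}) and (\ref{tele}) at $k=8L$.

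\subsection{Generation of the codeword}
Fix a reading. By (\ref{amp}), $|\phi-\av\phi|_2\le C\lambda\delta\le C/H$. Expand $E(\phi_j)$ about $\av\phi$. The linear term averages to zero, so $W=\av{E(\phi)}$ satisfies $|W-E(\av\phi)|\le CH^{-2}$. We may thus write
\begin{equation}\label{W}
W=|W|E(\phi^*),\qquad1-|W|\le CH^{-2},\qquad|\phi^*-\lambda\av{\xi'}|\le CH^{-2}.
\end{equation}

Let $F(r)=\mathbb Ef(r+\nu)$, where $\nu$ has the law of the complex noise $\nu_j^k(\theta)$. The function $F$ is $8$-Lipschitz and bounded by $1$. By the symmetries of $\nu$, the value $F(r)$ is real for real $r$, and
\begin{equation*}
F(rE(x))=F(r)E(4x).
\end{equation*}
For $r\in[1/2,1]$ we have $f(r)=1$, so $1-F(r)\le8\mathbb E|\nu|\le C/a$.

For $b\in\mathcal B$, define $V^1=W^{b_1}$ and $V^k=F(V^{k-1})W^{b_k}$. For $a$ and $L_0$ large, induction gives
\begin{equation*}
V^k=|V^k|E(\kappa_k(b)\phi^*),\qquad1-|V^k|\le C/a+CH^{-2}\le1/2.
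\end{equation*}
In particular, the noise causes no error in the phase of $V^k$.

We compare $V^k$ with the actual mean message. For a complex message, let $O_j^k$ denote the larger of the two values for its rounds. Since $|s_j^k|\le1$, Lemma \ref{lem:chan}, (\ref{basic}) and (\ref{dd}) give
\begin{equation*}
|r^k-\av{s^k}-\nu^k(\theta)|_1\le C\delta.
\end{equation*}
The quantities $\av{s^k}$ and $\phi_j$ are determined before message $k$ is sent. The $\nu_j^k(\theta)$ are independent of that history and of each other. By (F1), w.h.p. the average of $f(\av{s^k}+\nu_j^k(\theta))E(b_{k+1}\phi_j)$ is within $\delta$ of $F(\av{s^k})W^{b_{k+1}}$. Therefore (\ref{relay}) yields
\begin{equation*}
|\av{s^{k+1}}-V^{k+1}|\le8|\av{s^k}-V^k|+C\delta.
\end{equation*}
Since $\av{s^1}=V^1$ and $8^{2L}\delta=H^{-2}$, we conclude that
\begin{equation}\label{word}
|\av{s^k}-E(\kappa_k(b)\phi^*)|\le C/a+CH^{-2}.
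\end{equation}

\subsection{Decoding}
Call agent $j$ \emph{regular} if
\begin{enumerate}
\item[(i)] the full vector $\eta_j$ satisfies $|\eta_j|\le c_0\sqrt{\Lambda L}$;
\item[(ii)] in every reading of every coordinate, the root mean square of $O_j^k$ over the messages is at most $c_0a$;
\item[(iii)] $\psi_j\le H^{-10}$.
\end{enumerate}
Condition (i) fails with probability at most $Ce^{-cc_0^2\Lambda L}$.

For (ii), consider $(\sum_k(O_j^k)^2)^{1/2}$ over one reading. Its mean is at most $C\sqrt L$. Since $A_0$ is Hurwitz, a Cameron--Martin shift of $w_j$ of norm $1$ changes $o_j$ by a function that has, together with its derivative, $L^2$ norm at most $C$. The quantity above then changes by at most $C$. Gaussian concentration \cite{led} bounds its upper deviations of size $x$ by $e^{-cx^2}$. So (ii) fails with probability at most $Ce^{-cc_0^2a^2L}$ once $c_0a$ is large.

Given $c_0$, choose $a$ and $\Lambda$ so that these two probabilities sum to at most $H^{-6400}$. Conditions (i) and (ii) involve only $o_j$. By (F2), w.h.p. they fail for at most a fraction $H^{-640}$ of the agents. By (\ref{basic}), the same bound holds for (iii).

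Let $j$ be regular. By (\ref{xi}) and (\ref{proj}),
\begin{equation*}
|\check\theta_j-\theta|/g\le C|\xi_j-\mu|/\sqrt{\Lambda L}\le C(c_0+\delta),
\end{equation*}
where $\xi_j$ and $\mu$ denote the full vectors. Apply Lemma \ref{lem:chan} with $\vartheta_j=\check\theta_j$, and use (\ref{word}). We get
\begin{equation*}
\mathrm{rms}\big(\check r_j-\mathcal C(\phi^*)\big)\le C(c_0+1/a+H^{-2})\le1/70
\end{equation*}
for small $c_0$ and large $a,L_0$. This step does not require the agent's own old model to be accurate. By the minimality of $\hat\phi_j$, we have $\mathrm{rms}(\mathcal C(\hat\phi_j)-\mathcal C(\phi^*))\le1/35$. Lemma \ref{lem:code} and (\ref{W}) now give
\begin{equation}\label{phase}
\mathrm{dist}\big(\hat\phi_j-\lambda\av{\xi'},\mathbb Z\big)\le CH^{-2}.
\end{equation}

Before the first reading, $|q_j-\av{\xi'}|\le c_0\sqrt{\Lambda L}+1\le H/4$. If $\lambda|q_j-\av{\xi'}|\le1/4$ before a reading, then (\ref{phase}) gives $\lambda|q_j-\av{\xi'}|\le CH^{-2}$ after it. The premise then holds at the next scale $H\lambda$. After the reading with $\lambda=H^7$, we thus have
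\begin{equation*}
|q_j-\av{\xi'}|\le CH^{-9}.
\end{equation*}
Combine this with (\ref{amp}) and (\ref{proj}), and sum $Z$ over the coordinates. This proves conclusion 2).

For any agent, a reading moves $q_j$ by at most $1/(2\lambda)$. So each coordinate always satisfies $|q_j-\xi_j|\le H$, and
\begin{equation*}
\sqrt\tau\,|\hat\theta_j^+-\theta|\le C(H+|\xi_j-\mu|).
\end{equation*}
This gives the fourth moment bound. By H\"older's inequality and (\ref{basic}), the irregular agents contribute at most $CH(2H^{-640})^{1/64}\le CH^{-9}$ to $\sqrt\tau\,|\hat\theta^+-\theta|_{32}$. This proves conclusion 1). \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:nash}}\label{app:nash}
For $T\ge Cg^{-2}\log N$ we have $L_*=\lfloor\frac{0.49}8\log_2N\rfloor$. For large $N$, the last call of {\sc Refine} then has $2H^{-640}<1/N$, so conclusion 2) of Lemma \ref{lem:ref} covers every agent. On the event $\Omega_0$ from the proof of Theorem \ref{thm:up},
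\begin{equation}\label{all}
\max_j|\hat\theta_j-\theta|\le C\sqrt{\log N/(NT)}\le CN^{-1/2}.
\end{equation}
Fix data satisfying (\ref{all}), and write $\|X\|_\rho^2=\mathbb E\int_0^\infty e^{-\rho t}|X|^2\dd t$. The stability estimates below are first made on finite horizons, with uniform constants. This also shows that the norms are finite.

Let $(x_j^*,u_j^*)$ solve (\ref{sys}) under the policy (\ref{eq}), with $z$ replaced by $\bar x^*$. The $x_j^*$ are independent with mean $\bar x^*$, so $\|\av{x^*}-\bar x^*\|_\rho\le CN^{-1/2}$. Put $\chi_j=x_j-x_j^*$ and $\tilde z=z-\bar x^*$. Under (\ref{learned}), by (\ref{lip}) and (\ref{all}),
\begin{align*}
\dot\chi_j&=(A-BK_1)\chi_j+G\tilde z+f_j,\qquad\|f_j\|_\rho\le CN^{-1/2}(1+\|\chi_j\|_\rho),\\
\av{\dot\chi}&=(A+G-BK_1)\av\chi+G(\av{x^*}-\bar x^*)+\av f.
\end{align*}
Both drift matrices are Hurwitz after subtraction of $\frac\rho2I_n$. Hence, for large $N$,
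\begin{equation}\label{close}
\|\tilde z\|_\rho+\|\chi_j\|_\rho+\|u_j-u_j^*\|_\rho\le CN^{-1/2}.
\end{equation}

Suppose that agent $i$ deviates, and denote the resulting changes by $\Delta$. For $j\ne i$,
\begin{equation*}
\Delta\dot x_j=(A-B\hat K_{1,j})\Delta x_j+G\Delta z,
\end{equation*}
so $\|\Delta x_j\|_\rho\le C\|\Delta z\|_\rho$. The process $Y=\Delta z-\Delta x_i/N$ therefore solves
\begin{equation*}
\dot Y=(A+G-BK_1)Y+G\Delta x_i/N+f',\qquad\|f'\|_\rho\le CN^{-1/2}\|\Delta z\|_\rho.
\end{equation*}
It follows that $\|\Delta z\|_\rho\le C\|\Delta x_i\|_\rho/N$.

A profitable deviation has cost at most $C$. By (A1), choose $F$ such that $A-FQ^{1/2}-\frac\rho2I_n$ is Hurwitz. Write the drift of the deviating agent as
\begin{equation*}
(A-FQ^{1/2})x_i+FQ^{1/2}(x_i-\Gamma z)+(G+FQ^{1/2}\Gamma)z+Bu_i.
\end{equation*}
This gives $\|x_i\|_\rho\le C(1+\|z\|_\rho)$. For large $N$ we conclude that
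\begin{equation}\label{infl}
\|x_i\|_\rho\le C,\qquad\|\Delta z\|_\rho\le C/N.
\end{equation}

Finally, let $p=P_1(x_i^*-\bar x^*)+P_2\bar x^*$. Then $Ru_i^*=-B^\T p$, and by (\ref{are1}) and (\ref{are2}),
\begin{equation*}
\dd p=\big[(\rho I_n-A^\T)p-Q(x_i^*-\Gamma\bar x^*)\big]\dd t+P_1D\dd w_i.
\end{equation*}
With or without the deviation, $\dot\chi_i=A\chi_i+G\tilde z+B(u_i-u_i^*)$ and $\chi_i(0)=0$. Apply It\^o's formula to $e^{-\rho t}p^\T\chi_i$ and expand (\ref{cost}) about $(x_i^*,u_i^*,\bar x^*)$. The result is
\begin{align*}
J_i={}&J^*+2\,\mathbb E\int_0^\infty e^{-\rho t}\big[G^\T p-\Gamma^\T Q(x_i^*-\Gamma\bar x^*)\big]^\T\tilde z\,\dd t\\
&+\|Q^{1/2}(\chi_i-\Gamma\tilde z)\|_\rho^2+\|R^{1/2}(u_i-u_i^*)\|_\rho^2,
\end{align*}
where $J^*$ is the cost of $(x_i^*,u_i^*,\bar x^*)$. Under (\ref{learned}), the last two terms sum to at most $C/N$ by (\ref{close}). Under the deviation they are nonnegative. By (\ref{infl}), the integral changes by at most $C/N$. The deviation therefore gains at most $C/N$. \hfill$\blacksquare$

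\end{document}
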